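\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\vex}{vex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PH}{\mathcal{P}_H}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Volume and Worst-Case Gap of the Convex Hull: A Sharp Dimension-Free Equivalence for Sums of Low-Dimensional Functions on Box Domains}
\author{Claude}
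\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In spatial branch-and-bound, convex relaxations are often compared by volume, on the premise that a small relaxation gives good bounds. Volume formulae exist for single library functions, such as the trilinear monomial on an arbitrary box. For a whole model in $n$ variables, however, the classical link between volume and error loses a factor $n+1$. We remove the dependence on $n$. Let $f$ be a sum of continuous functions of at most $d$ variables each, on any box. We prove that the average height of the convex hull of the graph of $f$ is at least $\kappa_d$ times its largest height, where $(d+1)^{-2}\le\kappa_d\le16d^{-2}$. The best constant $\kappa_d$ is identified exactly, as the value of a one-dimensional extremal problem. The inequality also holds for termwise relaxations and, when $f$ is a polynomial, for its RLT and Lasserre relaxations over the box. For multilinear polynomials of fixed degree we give an optimal transport formula for the hull volume, with an additive error that is of lower order for dense polynomials. Finally, for every bilinear function, two convex quadratic inequalities come within a factor $2.2$ of the hull volume. For sums of trilinear monomials, the hull volume is NP-hard to approximate within any constant factor, and no polynomial-size semidefinite relaxation with coefficient-independent constraints achieves a constant factor.
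\end{abstract}

\section{Introduction}

Global solvers for mixed-integer nonlinear programs rest on spatial branch-and-bound (sBB). Following McCormick \cite{McC}, they break each function of a model into library functions of few variables, enclose the graphs of these in convex sets, and optimize over the result on smaller and smaller boxes. There are many ways to choose the convex sets, and one would like to choose among them without knowing the objective or the side constraints in advance.

\subsection{Volume as a measure of relaxation quality}

Lee and Morris \cite{LM} proposed volume for this purpose; see \cite{LSS18} for a survey and \cite{ADD} for recent work on relaxations of the cut polytope. A solver, however, needs good bounds. Speakman, Yu and Lee \cite{SYL} point out that the usefulness of volume formulae depends on the belief that volume measures the quality of those bounds. They support this belief with experiments on sums of trilinear monomials.

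A separate literature studies the vertical gap of a relaxation, which controls the error of a bound directly. It includes pointwise comparisons of the McCormick relaxation with the hull \cite{LNL,BDKMR} and worst-case errors for single monomials \cite{AGX}. To our knowledge, the only general link between the two measures is the elementary one: in $n$ variables, the largest gap is at most $n+1$ times the average gap (Lemma~\ref{lem:cone}). This is adequate for one library function, but it says little about the hull of a large model.

\subsection{Existing volume results}

The hull volume of a trilinear monomial on a nonnegative box was found in \cite{SL} and rederived with mixed volumes in \cite{SA}. Makhoul and Speakman \cite{MS} settled all boxes, with six formulae. Let $c_i$ and $\ell_i$ be the center and half-length of the $i$th interval, and put $\rho_i=|c_i|/\ell_i$. As we explain in Section~\ref{sec:geom}, the six formulae can be written as one maximum.

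\begin{theorem}[\cite{MS}, restated]\label{thm:MS}
If $\rho_1\le\rho_2\le\rho_3$, the convex hull of the graph of $x_1x_2x_3$ has volume $\frac83\ell_1^2\ell_2^2\ell_3^2$ times
\[
\max\Big\{\rho_1+2\rho_2+2\rho_3,\ 1+2\rho_2+2\rho_3,\ 2+\rho_2+2\rho_3,\ 3+\rho_2+\rho_3,\ \tfrac{7+\rho_1+\rho_2+\rho_3}{2},\ 4\Big\}.
\]
\end{theorem}

In higher degree, \cite{LSS26} treats $x_1\cdots x_n$ on nonnegative boxes with at most one positive lower bound. These results concern a single term. When terms share variables, the hull of their sum can be far smaller than the termwise formulae suggest.

\subsection{Our contribution}

We study the hull volume of entire sums, with any number of terms and variables.

\begin{enumerate}
\item \emph{Volume determines the worst-case gap up to a dimension-free factor.} For a sum of continuous functions of at most $d$ variables each, on any box, the largest gap of the hull is at most $1/\kappa_d\le(d+1)^2$ times the average gap. The constant $\kappa_d$ is optimal for every $d$. The inequality extends to termwise relaxations and to relaxations closed under fixing a variable at a bound, such as RLT and Lasserre relaxations (Theorem~\ref{thm:main}). Hence the volume of such a relaxation bounds its error under all side constraints (Corollary~\ref{cor:bounds}).
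\item \emph{A volume formula for dense polynomials.} For multilinear polynomials of fixed degree, the normalized hull volume is given by an optimal transport problem, up to an explicit additive error (Theorem~\ref{thm:transport}). We solve this problem asymptotically for the sum of all trilinear monomials on any cube $[c-\ell,c+\ell]^n$.
\item \emph{A dichotomy between degrees two and three.} For bilinear functions, an efficiently computable relaxation has less than $2.2$ times the hull volume (Theorem~\ref{thm:bilinear}). For sums of trilinear monomials, every constant-factor approximation of the hull volume is NP-hard. No polynomial-size linear or semidefinite relaxation with coefficient-independent constraints achieves a constant factor (Theorem~\ref{thm:trilinear}).
\end{enumerate}

The first result is the main one. It concerns the total volume of a relaxation, and we make no claim about the excess of one volume over another.

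Several tools are borrowed. Reducing to a univariate polynomial and applying Markov's inequality follows Nisan and Szegedy \cite{NS}. Convex majorants of least integral appear in Bayesian persuasion \cite{DM}. Conditioning on a few variables to remove correlations is due to \cite{BRS,RT}, and the arcsine argument in Theorem~\ref{thm:bilinear} follows \cite{Nes,AN}. Theorem~\ref{thm:trilinear} uses our main inequality to carry known worst-case lower bounds \cite{Has,Gri,Sch,LRS} over to volumes.

\subsection{Organization}

Section~\ref{sec:not} fixes notation and Section~\ref{sec:back} states the results we quote. Section~\ref{sec:geom} describes the geometric idea, and Section~\ref{sec:prelim} proves the two propositions behind the main inequality. The theorems and an example are in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists open questions. Technical lemmas are proved in the appendix.

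\section{Notation}\label{sec:not}

Let $B=\prod_{i=1}^n[c_i-\ell_i,c_i+\ell_i]$ with all $\ell_i>0$. A function $f:B\to\R$ has \emph{arity at most $d$} if it is a finite sum of continuous functions, each depending on at most $d$ coordinates. Every polynomial of degree $d$ qualifies. We write $\|f\|=\max_B|f|$, $\x^S=\prod_{i\in S}x_i$, $\bar x=\frac1n\sum_ix_i$ and $[n]=\{1,\dots,n\}$.

A \emph{relaxation} of $f$ is a compact convex set $\cR\subset B\times\R$ containing the graph of $f$. Its \emph{gap} $g_\cR(\x)$ is the length of the interval $\{y:(\x,y)\in\cR\}$. The gap is bounded, nonnegative and concave. The \emph{normalized volume} and the \emph{worst-case gap} are
\[
V(\cR)=\frac{\vol_{n+1}(\cR)}{\vol_n(B)}=\E\,g_\cR(X),\qquad G(\cR)=\sup_{\x\in B}g_\cR(\x),
\]
where $X$ is uniform on $B$. The smallest relaxation is the convex hull $\PH(f)$ of the graph, and we abbreviate $V(f)=V(\PH(f))$ and $G(f)=G(\PH(f))$. The hull lies between the envelopes $\vex f=-\cav(-f)$ and
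\[
\cav f(\x)=\max\{\E f(Y): Y\text{ is a random point of }B,\ \E Y=\x\}.
\]
If $f$ is multilinear, $Y$ may be restricted to the vertices of $B$ \cite{Rik}.

The substitution $x_i\mapsto c_i+\ell_ix_i$ preserves $V$, $G$, arity, degree and multilinearity. We therefore take $B=[-1,1]^n$ unless stated otherwise.

\section{Background}\label{sec:back}

The main theorem uses only the first result below.

\begin{theorem}[Markov's inequality]\label{thm:markov}
A real polynomial $P$ of degree at most $k$ satisfies $\max_{[0,1]}|P'|\le k^2\big(\max_{[0,1]}P-\min_{[0,1]}P\big)$.
\end{theorem}

Let $U$ be uniform on $[-1,1]$. A \emph{copula vector} is a random vector $M$ in which every coordinate has the law of $U$. The coordinates may be dependent. Define
\[
W^+(f)=\max\{\E f(M):M\text{ is a copula vector}\},\qquad W(f)=W^+(f)+W^+(-f).
\]

\begin{theorem}[Transport duality \cite{Kel}]\label{thm:kel}
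For continuous $f$, the value $W^+(f)$ is the infimum of $\sum_i\E\phi_i(U)$ over continuous functions $\phi_i$ with $\sum_i\phi_i(x_i)\ge f(\x)$ on $B$.
\end{theorem}

The remaining results are needed only for Theorem~\ref{thm:trilinear}. A \emph{parity polynomial} is an average of finitely many terms $\pm\x^S$ with $|S|=3$. At a vertex, $(1+f)/2$ is the fraction of the equations $\pm\x^S=1$ that hold. Since $f$ is odd and multilinear, $\|f\|$ is its largest value at a vertex. For $h\ge0$ on $\{\pm1\}^m$, let $\deg_{\rm sos}h$ be the least $D$ such that $h$ agrees there with a sum of squares of polynomials of degree at most $D/2$.

\begin{theorem}\label{thm:xor}
Fix $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(i)] \cite{Has} It is NP-hard to distinguish parity polynomials with $\|f\|\ge1-\varepsilon$ from those with $\|f\|\le\varepsilon$.
\item[(ii)] \cite{Gri,Sch} There are parity polynomials with $\|f\|\le\varepsilon$ and $\deg_{\rm sos}(\frac12-f)$ arbitrarily large.
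\end{enumerate}
\end{theorem}

A convex set has \emph{size $s$} if it can be described, with auxiliary variables, by linear equations and one linear matrix inequality of order $s$. A system of $s$ linear inequalities is a special case. The \emph{psd rank} of a matrix is the least $s$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with $s\times s$ positive semidefinite matrices $A_i,B_j$.

\begin{theorem}\label{thm:psd}
\leavevmode
\begin{enumerate}
\item[(i)] \cite{FMPTW,GPT} Let $K$ have size $s$. For finitely many points $\bu_j\in K$ and affine functions $h_i$ that are nonnegative on $K$, the matrix $(h_i(\bu_j))$ has psd rank at most $s+1$.
\item[(ii)] \cite[Theorem 1.8]{LRS} Let $h\ge0$ on $\{\pm1\}^m$ with $\deg_{\rm sos}h=D+2$. There is $C>0$ such that, for $n\ge2m$, the matrix $(h(\bv_T))$ indexed by $m$-subsets $T\subset[n]$ and by $\bv\in\{\pm1\}^n$ has psd rank at least $C(n/\log n)^{D/4}$.
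\end{enumerate}
\end{theorem}

\section{Geometric insight}\label{sec:geom}

Concave envelopes are sublinear in $f$, so $V(f)$ is a seminorm that vanishes on affine functions. On multilinear functions it is, up to scaling, the width function of the secondary polytope of the cube \cite{BS}. After normalization and sign changes, a trilinear monomial becomes
\[
\ell_1\ell_2\ell_3\,(x_1x_2x_3+\rho_1x_2x_3+\rho_2x_1x_3+\rho_3x_1x_2)+\text{an affine function}.
\]
Its hull volume is therefore convex in $(\rho_1,\rho_2,\rho_3)$, and so equals the maximum of the six affine pieces found in \cite{MS}. Our aim is to understand this seminorm when $n$ is large. Convexity alone gives the following classical bound.

\begin{lemma}\label{lem:cone}
Every relaxation in $n$ variables satisfies $G(\cR)\le(n+1)V(\cR)$.
\end{lemma}
\begin{proof}
For each $\z\in B$, the region under $g_\cR$ contains the pyramid with base $B$ and apex $(\z,g_\cR(\z))$.
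\end{proof}

An improvement must use the structure of the relaxation, because a pyramid is a relaxation of $f=0$. It must also use the box. On the unit ball, $\sum_ix_i^2$ has arity one and hull gap $1-\sum_ix_i^2$, whose average is only $2/(n+2)$.

The pyramid moves all coordinates from $\z$ to the boundary together. We move them independently instead. Fix $\z\in B$, and let $\bb$ be a random vertex with independent coordinates and $\Pr(b_i=1)=(1-z_i)/2$. For $\btau\in[0,1]^n$ define
\begin{equation}\label{eq:xi}
\xi(\btau,\bb)=\big(\tau_iz_i+(1-\tau_i)b_i\big)_{i\in[n]}.
\end{equation}
If $\btau$ is uniform and independent of $\bb$, then $\xi(\btau,\bb)$ is uniform on $B$. Indeed, $b_i$ selects $[z_i,1]$ or $[-1,z_i]$ with probability proportional to its length, and $\tau_i$ selects a uniform point of that interval.

Now let $\bzeta\in\{0,1\}^n$ have independent coordinates of mean $m$, independently of $\bb$, and put
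\[
\Gamma(m)=\E\,g_\cR(\xi(\bzeta,\bb)),\qquad 0\le m\le1.
\]
This is the expected gap when each variable stays at $z_i$ with probability $m$ and is otherwise fixed at a bound. We will trap $\Gamma$ between a polynomial of degree $d$ and a convex function whose integral is at most $V(\cR)$. The number of variables then drops out.

\section{Preliminary results}\label{sec:prelim}

\subsection{Assumptions}

Let $\mathcal L$ be a linear space of functions on $B$ that contains $f$ and the affine functions. Let $\mathcal Q$ be a convex set of linear functionals on $\mathcal L$ that contains all point evaluations, with $\Lambda(1)=1$ for all $\Lambda\in\mathcal Q$. One should think of $\Lambda(h)$ as the auxiliary variable that stands for $h$.

\begin{definition}
A relaxation is \emph{hereditary} if it has the form
\[
\cR=\{(\Lambda(x_1),\dots,\Lambda(x_n),\Lambda(f)):\Lambda\in\mathcal Q\},
\]
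where $\mathcal L$ and $\mathcal Q$ are closed under fixing a variable at a bound. That is, for all $i\in[n]$ and $b\in\{\pm1\}$, the map $h\mapsto h|_{x_i=b}$ sends $\mathcal L$ into itself, and the functional $h\mapsto\Lambda(h|_{x_i=b})$ lies in $\mathcal Q$ whenever $\Lambda$ does.
\end{definition}

The hull is hereditary: take all continuous functions and all probability measures. For a polynomial $f$, let $\mathcal L$ consist of the polynomials of degree at most $r$, where $r\ge\max\{1,\deg f\}$. The RLT relaxation \cite{ST} requires $\Lambda$ to be nonnegative on all products of at most $r$ factors $1\pm x_i$. For even $r$, the Lasserre relaxation \cite{Las} requires nonnegativity on the members of $\mathcal L$ of the form $h^2$ or $(1-x_i^2)h^2$. Fixing a variable at $\pm1$ sends each of these polynomials to a nonnegative multiple of one of the same kind. Both relaxations, and their combination, are therefore hereditary.

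A relaxation of $f=\sum_jf_j$ is \emph{termwise} if it consists of the points $(\x,\sum_jy_j)$, where each $y_j$ is constrained separately by some relaxation of $f_j$ in the variables of $f_j$. For trilinear terms one may use the hull or any double McCormick relaxation.

\subsection{Bounding $\Gamma$ from below}

\begin{proposition}\label{prop:lower}
Let $f$ have arity at most $d$, let $\cR$ be hereditary, and let $\z\in B$. There is a polynomial $P$ of degree at most $d$ with $P(0)=0$, $P(1)=g_\cR(\z)$ and $|P|\le\Gamma$ on $[0,1]$.
\end{proposition}
\begin{proof}
Choose $\Lambda^+,\Lambda^-\in\mathcal Q$ representing the highest and lowest points of $\cR$ above $\z$. Let $f_{\bzeta,\bb}\in\mathcal L$ be obtained from $f$ by setting $x_i=b_i$ whenever $\zeta_i=0$. Applying the same fixings to $\Lambda^\pm$ shows that $\cR$ contains the two points $(\xi(\bzeta,\bb),\Lambda^\pm(f_{\bzeta,\bb}))$. Hence
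\[
g_\cR(\xi(\bzeta,\bb))\ge\big|(\Lambda^+-\Lambda^-)(f_{\bzeta,\bb})\big|.
\]
Put $F_m=\E f_{\bzeta,\bb}$ and $P(m)=(\Lambda^+-\Lambda^-)(F_m)$. Taking expectations gives $|P|\le\Gamma$.

The expectation defining $F_m$ is a finite sum, so $F_m=\sum_{k=0}^nm^kh_k$ with $h_k\in\mathcal L$. Each term of $f$ is affected by at most $d$ of the $\zeta_i$. For every $\x$, therefore, $F_m(\x)$ has degree at most $d$ in $m$. Thus $h_k=0$ for $k>d$, and $\deg P\le d$. Finally, $F_1=f$ gives $P(1)=g_\cR(\z)$, and $F_0$ is a constant function, so $P(0)=0$.
\end{proof}

\subsection{Bounding $\Gamma$ from above}

\begin{proposition}\label{prop:upper}
For every relaxation $\cR$ and every $\z\in B$, there is a continuous convex function $q\ge\Gamma$ on $[0,1]$ with $\int_0^1q\le V(\cR)$.
\end{proposition}
\begin{proof}
Define $\psi(\btau)=\E_{\bb}\,g_\cR(\xi(\btau,\bb))$ on $[0,1]^n$. This function is concave and takes values in $[0,G(\cR)]$. It is differentiable almost everywhere. Its partial derivatives are integrable, because its total variation along any axis-parallel segment is at most $2G(\cR)$.

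Let $\btau$ be uniform on $[0,1]^n$. By the observation after \eqref{eq:xi}, $\E\psi(\btau)=V(\cR)$. Define the integrable function
\[
w(u)=\sum_{i=1}^n\E\big[\partial_i\psi(\btau)\mid\tau_i=u\big],\qquad 0\le u\le1.
\]
For a set $A\subseteq[0,1]$ of measure $m$, the variables $\zeta_i=\mathbf 1_A(\tau_i)$ are independent with mean $m$, so $\E\psi(\bzeta)=\Gamma(m)$. Concavity gives $\psi(\bzeta)\le\psi(\btau)+\nabla\psi(\btau)^T(\bzeta-\btau)$ almost surely. Taking expectations,
\[
\Gamma(m)\le V(\cR)-\int_0^1u\,w(u)\,du+\int_Aw(u)\,du.
\]
Let $q(m)$ be the minimum of the right side over all sets $A$ of measure $m$. The minimum of the last integral is $\int_0^mw^\uparrow$, where $w^\uparrow$ is the nondecreasing rearrangement of $w$. Hence $q$ is continuous and convex, and $q\ge\Gamma$.

To bound its integral, take $A=[1-m,1]$. Since $\int_0^1\int_{1-m}^1w(u)\,du\,dm=\int_0^1u\,w(u)\,du$, we obtain $\int_0^1q\le V(\cR)$.
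\end{proof}

\section{Main results}\label{sec:main}

\subsection{Volume and the worst-case gap}

Fix $d\ge1$. Call a pair $(p,q)$ \emph{admissible} if $p$ is a polynomial of degree at most $d$ with $p(0)=0$ and $p(1)=1$, and $q$ is a continuous convex function with $q\ge|p|$ on $[0,1]$. Define
\[
\kappa_d=\inf\Big\{\int_0^1q(m)\,dm:\ (p,q)\text{ is admissible}\Big\}.
\]
For example, $\kappa_1=1/2$.

\begin{theorem}\label{thm:main}
Let $f$ have arity at most $d$ on a box of any dimension. Let $\cR$ be the convex hull of its graph, any other hereditary relaxation, or a termwise relaxation whose terms have at most $d$ variables. Then
\begin{equation}\label{eq:main}
\kappa_d\,G(\cR)\ \le\ V(\cR)\ \le\ G(\cR).
\end{equation}
The constant $\kappa_d$ is the best possible for every $d$, already for the convex hull, and
\[
\frac1{(d+1)^2}\le\kappa_d\le\min\Big\{\frac1{d+1},\frac{16}{d^2}\Big\}.
\]
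The order $d^{-2}$ is also optimal for multilinear polynomials: for each $d\ge3$, some multilinear $f$ of degree at most $d$ has $0<V(f)\le43\,G(f)/d^2$.
\end{theorem}

\begin{proof}
The estimates for $\kappa_d$ are Lemma~\ref{lem:kappa}, and $V\le G$ is immediate.

\textbf{Hereditary relaxations.} Take $\z$ with $g_\cR(\z)>0$. By Propositions~\ref{prop:lower} and~\ref{prop:upper}, $|P|\le\Gamma\le q$. Dividing $P$ and $q$ by $g_\cR(\z)$ gives an admissible pair. Hence $\kappa_d\,g_\cR(\z)\le\int_0^1q\le V(\cR)$, and we take the supremum over $\z$.

\textbf{Termwise relaxations.} The gaps of the terms add, so $V$ is additive and $G$ is subadditive. Lemma~\ref{lem:cone}, applied to each term, gives $V(\cR)\ge G(\cR)/(d+1)\ge\kappa_dG(\cR)$.

\textbf{Optimality of $\kappa_d$.} Let $(p,q)$ be admissible, and write $p(m)=m\,r(m)$. For even $n$, define on $[0,1]^n$
\[
f_n(\x)=r(\bar x)\cdot\frac1n\sum_{i=1}^nx_i\cos(\pi nx_i).
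\]
Since $\deg r\le d-1$, this function has arity at most $d$. With the concave function $L$ of Lemma~\ref{lem:L}, we have $|f_n(\x)|\le|p(\bar x)|\le q(\bar x)\le L(\x)$. The hull therefore lies in $\{|y|\le L(\x)\}$, and $\limsup_nV(f_n)\le2\int_0^1q$.

On the diagonal, $f_n(t,\dots,t)=p(t)\cos(\pi nt)$. Comparing the value at $t=1-1/n$ with the average of the values at $t=1$ and $t=1-2/n$ gives
\[
G(f_n)\ge\tfrac12\big(p(1)+p(1-\tfrac2n)\big)+p(1-\tfrac1n)\longrightarrow2.
\]
So no constant larger than $\int_0^1q$ is valid in \eqref{eq:main}. Now take the infimum over admissible pairs.

\textbf{Multilinear polynomials.} Use the pair \eqref{eq:pair} from Lemma~\ref{lem:kappa}. It has $p\ge0$ and $\int_0^1q\le16/d^2$, and $p(1/2)\le1/8$ when $d\ge3$. For even $n$, let $f$ be the multilinear polynomial that agrees with $p(\bar x)$ on $\{0,1\}^n$. Its degree is at most $d$. Since $0\le f\le L$ at the vertices, its hull over $[0,1]^n$ lies in $\{0\le y\le L(\x)\}$. Thus $V(f)\le16/d^2+o(1)$ as $n\to\infty$.

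The center of the cube is the average of $\mathbf 0$ and $\mathbf 1$, and also the average of the vertices with $\bar x=1/2$. Hence $G(f)\ge\frac12-\frac18=\frac38$. The claim follows for large $n$, because $128/3<43$.
\end{proof}

Suppose we minimize or maximize $f+h$ over a nonempty compact set $D\subseteq B$, where $h$ is continuous. The relaxed problem optimizes $y+h(\x)$ subject to $(\x,y)\in\cR$ and $\x\in D$. Let $\operatorname{err}(\cR)$ be the supremum, over all such problems, of the absolute difference between the true and relaxed optimal values.

\begin{corollary}\label{cor:bounds}
Under the assumptions of Theorem~\ref{thm:main},
\[
\tfrac12V(\cR)\le\operatorname{err}(\cR)\le(d+1)^2\,V(\cR).
\]
Moreover, $f$ has a relaxation cut out of $B\times\R$ by two parallel linear inequalities whose volume is at most $(d+1)^2$ times the hull volume.
\end{corollary}
\begin{proof}
On $\cR$ we have $|y-f(\x)|\le G(\cR)$, so $\operatorname{err}(\cR)\le G(\cR)$. For $D=\{\z\}$, the errors in minimizing and in maximizing add up to $g_\cR(\z)$, so $\operatorname{err}(\cR)\ge G(\cR)/2$. Now apply \eqref{eq:main}.

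The concave function $\cav f-G(f)$ lies below the convex function $\vex f$, so some affine function $h$ lies between them. The slab $h(\x)\le y\le h(\x)+G(f)$ contains the graph, and its normalized volume is $G(f)\le(d+1)^2V(f)$.
\end{proof}

\subsection{A volume formula for dense multilinear polynomials}

\begin{theorem}\label{thm:transport}
Let $f=\sum_{|S|\le d}a_S\x^S$ on $[-1,1]^n$, where $2\le d\le n$, and put $\beta=\sum_{k=2}^d\frac{n^k}{k!}\max_{|S|=k}|a_S|$. Then
\[
W(f)\ \le\ V(f)\ \le\ W(f)+7d\,\beta\,(d/n)^{1/4}.
\]
\end{theorem}

For fixed $d$, call a family of polynomials \emph{dense} if $\beta=O(\sum_{|S|\ge2}|a_S|)$. For such a family, the error is an $O(n^{-1/4})$ fraction of the total weight of the nonlinear terms.

\begin{proof}
Affine terms affect neither $V$ nor $W$, so we delete them. Since $V(f)=\E\cav f(X)+\E\cav(-f)(X)$, it suffices to prove
\[
W^+(f)\le\E\cav f(X)\le W^+(f)+\tfrac72d\,\beta\,(d/n)^{1/4}.
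\]

\textbf{Lower bound.} Let $M$ be a copula vector independent of $X$, and put $Y_i=\operatorname{sign}(X_i+M_i)$. Then $\E[Y\mid X]=X$, so $\E f(Y)\le\E\cav f(X)$. Given $M$, the $Y_i$ are independent with means $M_i$. Multilinearity gives $\E f(Y)=\E f(M)$.

\textbf{Upper bound.} Choose a random vertex $Y$ with $\E[Y\mid X]=X$ and $\E f(Y)=\E\cav f(X)$. One may use barycentric coordinates in a triangulation of the upper facets of $\PH(f)$. Apply Lemma~\ref{lem:cond} with $N=\lceil\sqrt{n/d}\,\rceil$. We obtain $T\subseteq[n]$ with $|T|\le\sqrt{nd}$ such that $M=\E[Y\mid Y_T]$ satisfies
\begin{equation}\label{eq:cond}
\E f(Y)\le\E f(M)+d\,\beta\,(d/n)^{1/4}.
\end{equation}
This $M$ need not be a copula vector, so we use duality. Take any $\phi_1,\dots,\phi_n$ feasible in Theorem~\ref{thm:kel}. For $i=1,\dots,n$ in turn, replace $\phi_i(t)$ by the supremum of $f(\x)-\sum_{j\ne i}\phi_j(x_j)$ over $\x\in B$ with $x_i=t$. This preserves feasibility and does not increase $\phi_i$.

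The function $f$ is affine in $x_i$ with slope at most $d\beta/n$ in absolute value. Each $\phi_i$ is therefore now convex and $(d\beta/n)$-Lipschitz. It equals an affine function plus $\int(t-s)_+\,d\mu_i(s)$, where $\mu_i$ is a positive measure on $(-1,1)$ of mass at most $2d\beta/n$. Since $\E M_i=0=\E U$, Lemma~\ref{lem:marg} gives
\[
\E f(M)\le\sum_i\E\phi_i(M_i)\le\sum_i\E\phi_i(U)+\frac{4d\beta}{n}\sqrt{\frac{n|T|\ln2}{2}}.
\]
The last term is at most $\frac52d\beta(d/n)^{1/4}$. Take the infimum over the $\phi_i$ and combine with \eqref{eq:cond}.
\end{proof}

\subsection{Bilinear functions and sums of trilinear monomials}

Let $f$ be $\x^TA\x$ plus an affine function, where $A$ is symmetric with zero diagonal. Semidefinite duality gives
\[
\omega^\pm:=\max\{\pm\langle A,Z\rangle:Z\succeq0,\ Z_{ii}=1\}=\min\Big\{\sum_i\alpha_i:\operatorname{Diag}(\boldsymbol\alpha)\succeq\pm A\Big\}.
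\]
The minimizers $\boldsymbol\alpha^\pm$ are nonnegative. They define the familiar diagonal-shift relaxation \cite{ADFN,BE}
\[
\cR_\alpha=\Big\{(\x,y)\in B\times\R:\ f(\x)-\sum_i\alpha_i^-(1-x_i^2)\le y\le f(\x)+\sum_i\alpha_i^+(1-x_i^2)\Big\}.
\]

\begin{theorem}\label{thm:bilinear}
For every such bilinear function, with $\omega=\omega^++\omega^-$,
\[
\frac{6-\pi}{3\pi}\,\omega\ \le\ V(f)\ \le\ V(\cR_\alpha)=\frac23\,\omega.
\]
Thus $\cR_\alpha$ has at most $2\pi/(6-\pi)<2.2$ times the hull volume. Moreover $V(f)\ge G(f)/3$, with equality for $f=x_1x_2$.
\end{theorem}
\begin{proof}
The value of $V(\cR_\alpha)$ follows from $\E(1-U^2)=2/3$.

Given a correlation matrix $Z$, take a centered Gaussian vector with covariance $Z$ and map each coordinate increasingly to a uniform variable $M_i$ on $[-1,1]$. Pearson's formula for rank correlation (see \cite{Kru}) says that $3\,\E M_iM_j=\frac6\pi\arcsin(Z_{ij}/2)$. The power series of $\frac6\pi\arcsin(t/2)$ has nonnegative coefficients that sum to $1$, and its first term is $\frac3\pi t$. Entrywise powers of a correlation matrix are correlation matrices. Hence
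\[
3\,\E MM^T=\tfrac3\pi Z+\big(1-\tfrac3\pi\big)Z'
\]
for some correlation matrix $Z'$. Apply this to a maximizer and a minimizer of $\langle A,Z\rangle$ and subtract. We obtain $3W(f)\ge\frac3\pi\omega-(1-\frac3\pi)\omega$, and $V(f)\ge W(f)$ by Theorem~\ref{thm:transport}.

For the last claim, delete the affine part of $f$. For each vertex $\bv$, the copula vector $U\bv$ has $\E f(U\bv)=f(\bv)/3$. Hence $V(f)\ge(\max f-\min f)/3\ge G(f)/3$. For $x_1x_2$ the gap is $2-2\max\{|x_1|,|x_2|\}$, so $V=2/3$ and $G=2$.
\end{proof}

The volume ratio of $\cR_\alpha$ is already $2$ for $f=x_1x_2$, so the guarantee for this relaxation is within ten percent of the best possible.

For $\ba\in\R^{\binom n3}$, let $f_\ba=\sum_{|S|=3}a_S\x^S$, and write $\bu(\x)=(\x^S)_{|S|=3}$. A \emph{lifted relaxation} is a convex set $\mathcal S\subseteq B\times\R^{\binom n3}$ containing $(\x,\bu(\x))$ for all $\x\in B$. It does not depend on $\ba$, and it need not be hereditary. It encloses the graph of $f_\ba$ in the closure $\cR_\ba$ of $\{(\x,\ba^T\bu):(\x,\bu)\in\mathcal S\}$.

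\begin{theorem}\label{thm:trilinear}
Fix constants $\gamma\ge1$ and $r\ge1$, and let $B=[-1,1]^n$.
\begin{enumerate}
\item[(i)] Given rational $\ba$, it is NP-hard to approximate $\vol_{n+1}(\PH(f_\ba))$ within a factor $\gamma$.
\item[(ii)] If $n$ is sufficiently large, then for every lifted relaxation of size at most $n^r$ there is a vector $\ba$ with $\vol_{n+1}(\cR_\ba)>\gamma\vol_{n+1}(\PH(f_\ba))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a vertex $\bv$ with $f_\ba(\bv)=\|f_\ba\|$. Writing $\mathbf0=\frac13\bv+\frac23(-\bv/2)$ gives $\cav f_\ba(\mathbf0)\ge\|f_\ba\|/4$. Since $f_\ba$ is odd, $G(f_\ba)\ge\|f_\ba\|/2$. Theorem~\ref{thm:main} with $d=3$ now yields
\begin{equation}\label{eq:cubic}
\|f_\ba\|/32\le V(f_\ba)\le2\|f_\ba\|.
\end{equation}
The hull volume is $2^nV(f_\ba)$, so (i) follows from Theorem~\ref{thm:xor}(i) with $\varepsilon$ small enough.

For (ii), put $\varepsilon=1/(256(2\gamma+1))$. By Theorem~\ref{thm:xor}(ii), fix a parity polynomial $f_0$, in $m$ variables say, with $\|f_0\|\le\varepsilon$ and $\deg_{\rm sos}(\frac12-f_0)>4(r+13)+2$.

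Suppose that $\mathcal S$ has size at most $n^r$ and that $V(\cR_\ba)\le\gamma V(f_\ba)$ for all $\ba$. Adding the valid bounds $|u_S|\le1$ preserves this inequality and gives size $O(n^{r+3})$. By Lemma~\ref{lem:sample} and \eqref{eq:cubic}, there is a convex set $K$ of size $O(n^{r+13})$ whose support function satisfies
\[
\|f_\ba\|/64\le h_K(\ba)\le(2\gamma+1)\|f_\ba\|\qquad\text{for all }\ba.
\]
The left inequality shows that the origin is interior to $K$ and that the closure of $64K$ contains every $\bu(\bv)$. Hence $\bu(\bv)\in128K$ for every vertex $\bv$.

For an $m$-subset $T\subset[n]$, let $\ba_T$ be the coefficient vector of $f_0(\x_T)$. The right inequality shows that $\frac12-\ba_T^T\bu\ge0$ on $128K$. By Theorem~\ref{thm:psd}(i), the matrix $(\frac12-f_0(\bv_T))$ has psd rank $O(n^{r+13})$. This contradicts Theorem~\ref{thm:psd}(ii) for large $n$.
\end{proof}

\subsection{Example}

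Consider $f=\sum_{i<j<k}x_ix_jx_k$ on $[c-\ell,c+\ell]^n$, with $c$ and $\ell$ fixed, and put $\rho=c/\ell$. We claim that
\begin{equation}\label{eq:example}
\lim_{n\to\infty}\frac{V(f)}{\ell^3\binom n3}=\theta(\rho)+\theta(-\rho),\qquad
\theta(\rho)=\begin{cases}
0,&\text{if }\rho\ge1,\\
\frac{27}{256}(1-\rho)^4,&\text{if }-\frac13\le\rho\le1,\\
-\rho,&\text{if }\rho\le-\frac13.
\end{cases}
\end{equation}
After normalizing the box, $f/(\ell^3\binom n3)=p(\bar x)+O(1/n)$ with $p(t)=(\rho+t)^3$, and $\beta=O(n^3)$. By Theorem~\ref{thm:transport}, it suffices to find the limiting range of $\E p(\bar M)$ over copula vectors $M$.

Let $t_0$ be the point of $[-1,1]$ nearest to $(1-3\rho)/2$, and let $\mu=(t_0-1)/2$. Let $\phi$ be the tangent to $p$ at $\mu$ on $[-1,t_0]$, and let $\phi=p$ on $(t_0,1]$. The difference between $p$ and this tangent is $(t-\mu)^2(t+2\mu+3\rho)$, which equals $(t-\mu)^2(t-t_0)$ when $-\frac13\le\rho\le1$. In each of the three cases, it follows that $\phi$ is convex, that $\phi\ge p$, and by integration that $\E\phi(U)=\E p(U)+\theta(\rho)$.

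Jensen's inequality gives $\E p(\bar M)\le\E\phi(\bar M)\le\E\phi(U)$. This bound is attained in the limit by the following copula vector. Draw $U$. If $U>t_0$, set every $M_i=U$. Otherwise draw the $M_i$ independently and uniformly from $[-1,t_0]$, so that $\bar M\to\mu$. Reflecting $t\mapsto-t$ shows that the limiting minimum is $\E p(U)-\theta(-\rho)$, which proves \eqref{eq:example}.

\subsection{Comparison with the termwise hull relaxation}

In this example, Theorem~\ref{thm:MS} gives the volume obtained by relaxing each monomial with its own hull. The table lists both normalized volumes, divided by $\ell^3\binom n3$, as $n\to\infty$.

\begin{center}
\begin{tabular}{cccc}
\hline
$\rho$&Termwise hulls&Hull of the sum&Ratio\\
\hline
$0$&$4/3$&$27/128$&$\approx6.32$\\
$1/3$&$4/3$&$17/48$&$\approx3.76$\\
$2/3$&$3/2$&$171/256$&$\approx2.25$\\
$\ge1$&$5\rho/3$&$\rho$&$5/3$\\
\hline
\end{tabular}
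\end{center}

Relaxing the terms separately costs a factor $5/3$ on every nonnegative cube, and considerably more on the mixed-sign cubes shown.

\section{Conclusions and further work}\label{sec:concl}

For sums of functions of at most $d$ variables on a box, the normalized volume of a hereditary or termwise relaxation determines its worst-case gap up to the factor $1/\kappa_d=\Theta(d^2)$, however large the model is. This supports the use of volume in sBB at the level of constant factors. It also means that the hull volume inherits the hardness of optimization, as seen for sums of trilinear monomials.

Our results do not rank relaxations whose volumes differ by a small factor, such as the three double McCormick relaxations discussed in \cite{MS}. For multilinear polynomials, the best constant in \eqref{eq:main} for the hull is $1/3$ when $d=2$, but for $d\ge3$ we know only its order. It would also be useful to extend Theorem~\ref{thm:main} to factorable functions in which library functions are applied to long sums, since these need not have bounded arity.

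\begin{thebibliography}{99}\small
\bibitem{AGX} W. Adams, A. Gupte, Y. Xu. Error bounds for monomial convexification in polynomial optimization. \emph{Math. Program.} 175, 2019.
\bibitem{ADFN} C. Adjiman, S. Dallwig, C. Floudas, A. Neumaier. A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs, I. \emph{Comput. Chem. Eng.} 22, 1998.
\bibitem{AN} N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{ADD} D. Avis, L. Devroye, A. Deza. On the volumes of the elliptope, metric polytope, and cut polytope. arXiv:2604.16735, 2026.
\bibitem{BRS} B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BS} L. Billera, B. Sturmfels. Fiber polytopes. \emph{Ann. of Math.} 135, 1992.
\bibitem{BE} A. Billionnet, S. Elloumi. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. \emph{Math. Program.} 109, 2007.
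\bibitem{BDKMR} N. Boland, S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. \emph{Math. Program.} 162, 2017.
\bibitem{CT} T. Cover, J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{DM} P. Dworczak, G. Martini. The simple economics of optimal persuasion. \emph{J. Polit. Econ.} 127, 2019.
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.
\bibitem{GPT} J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{Gri} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
\bibitem{Has} J. H\aa stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
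\bibitem{Kel} H. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67, 1984.
\bibitem{Kru} W. Kruskal. Ordinal measures of association. \emph{J. Amer. Statist. Assoc.} 53, 1958.
\bibitem{Las} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.
\bibitem{LM} J. Lee, W. Morris. Geometric comparison of combinatorial polytopes. \emph{Discrete Appl. Math.} 55, 1994.
\bibitem{LSS18} J. Lee, D. Skipper, E. Speakman. Algorithmic and modeling insights via volumetric comparison of polyhedral relaxations. \emph{Math. Program.} 170, 2018.
\bibitem{LSS26} J. Lee, D. Skipper, E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.
\bibitem{LRS} J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015; arXiv:1411.6317.
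\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\bibitem{LNL} J. Luedtke, M. Namazifar, J. Linderoth. Some results on the strength of relaxations of multilinear functions. \emph{Math. Program.} 136, 2012.
\bibitem{MS} L. Makhoul, E. Speakman. Volume formulae for the convex hull of the graph of a trilinear monomial: a complete characterization for general box domains. arXiv:2512.13964, 2025.
\bibitem{McC} G. McCormick. Computability of global solutions to factorable nonconvex programs, Part I. \emph{Math. Program.} 10, 1976.
\bibitem{Nes} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.
\bibitem{NS} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.
\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
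\bibitem{Rik} A. Rikun. A convex envelope formula for multilinear functions. \emph{J. Global Optim.} 10, 1997.
\bibitem{Sch} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{ST} H. Sherali, C. Tuncbilek. A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. \emph{J. Global Optim.} 2, 1992.
\bibitem{SA} E. Speakman, G. Averkov. Computing the volume of the convex hull of the graph of a trilinear monomial using mixed volumes. arXiv:1810.12625, 2018.
\bibitem{SL} E. Speakman, J. Lee. Quantifying double McCormick. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{SYL} E. Speakman, H. Yu, J. Lee. Experimental validation of volume-based comparison for double-McCormick relaxations. \emph{CPAIOR}, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}

This appendix proves the five lemmas used in Section~\ref{sec:main}.

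\begin{lemma}\label{lem:kappa}
We have $(d+1)^{-2}\le\kappa_d\le\min\{1/(d+1),16/d^2\}$.
\end{lemma}
\begin{proof}
Let $(p,q)$ be admissible. An antiderivative of $p$ has degree at most $d+1$, and its oscillation on $[0,1]$ is at most $\int_0^1|p|\le\int_0^1q$. Theorem~\ref{thm:markov} gives $1=p(1)\le(d+1)^2\int_0^1q$.

The pair $p=q=m^d$ gives $\kappa_d\le1/(d+1)$. For the other upper bound, let $k=\lfloor(d+1)/2\rfloor\ge d/2$ and define the Fej\'er-type kernel
\[
F(\cos^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2.
\]
Then $F$ is a polynomial of degree $k-1$ with $F(1)=1$ and $0\le F(m)\le\min\{1,1/(k^2(1-m))\}$. Put
\begin{equation}\label{eq:pair}
p(m)=m\,F(m)^2,\qquad q(m)=\frac4{(1+k^2(1-m))^2}.
\end{equation}
Here $\deg p=2k-1\le d$ and $q$ is convex. Also $0\le p\le q$, because $\min\{1,t^{-2}\}\le4/(1+t)^2$ for $t\ge0$. The pair is admissible, and $\int_0^1q=4/(1+k^2)\le16/d^2$. If $d\ge3$, then $k\ge2$ and $p(1/2)\le\frac12(2/k^2)^2\le\frac18$.
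\end{proof}

The function in the next lemma is a Lov\'asz extension \cite{Lov}.

\begin{lemma}\label{lem:L}
Let $q$ be continuous and convex on $[0,1]$. There is a concave function $L$ on $[0,1]^n$ with $L(\x)\ge q(\bar x)$, whose average over the cube is $\frac1{n+1}\sum_{k=0}^nq(k/n)$. This average tends to $\int_0^1q$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $\nu_t$ be the fraction of indices with $x_i\ge t$, and put $L(\x)=\int_0^1q(\nu_t)\,dt$. Since $\int_0^1\nu_t\,dt=\bar x$, Jensen's inequality gives $L(\x)\ge q(\bar x)$. If $x_{[k]}$ is the $k$th largest coordinate, then
\[
L(\x)=q(0)+\sum_{k=1}^n\delta_kx_{[k]},\qquad\delta_k=q\big(\tfrac kn\big)-q\big(\tfrac{k-1}n\big).
\]
The $\delta_k$ are nondecreasing. By the rearrangement inequality, $L$ is the minimum of the affine functions $q(0)+\sum_k\delta_kx_{\sigma(k)}$ over permutations $\sigma$, so it is concave. The average of $x_{[k]}$ is $(n+1-k)/(n+1)$, and summation by parts gives the stated value.
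\end{proof}

\begin{lemma}\label{lem:cond}
Let $f$ and $\beta$ be as in Theorem~\ref{thm:transport}, let $Y$ be a random vertex of $B$, and let $N\ge1$ be an integer. There is $T\subseteq[n]$ with $|T|\le(N-1)d$ such that $M^T=\E[Y\mid Y_T]$ satisfies $|\E f(Y)-\E f(M^T)|\le d\beta/\sqrt N$.
\end{lemma}
\begin{proof}
Let $T_t$ be the set of the first $t$ entries of a sequence of independent uniform indices, independent of $Y$. The numbers $e_t=\frac1n\E\|M^{T_t}\|_2^2$ are nondecreasing and lie in $[0,1]$. Hence $e_{t+d}-e_t\le1/N$ for some $t\in\{0,d,\dots,(N-1)d\}$. Take $T=T_t$.

Fix $T$ and distinct indices $j_1,\dots,j_k$, where $2\le k\le d$. Put
\[
\pi_r=\E[Y_{j_1}\cdots Y_{j_r}\mid Y_T],\qquad \Delta_r=M_{j_r}^{T\cup\{j_1,\dots,j_{r-1}\}}-M_{j_r}^T.
\]
The tower property gives $\pi_r-\pi_{r-1}M^T_{j_r}=\E[Y_{j_1}\cdots Y_{j_{r-1}}\Delta_r\mid Y_T]$. Telescoping, and using $|M^T_j|\le1$, we obtain
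\[
\big|\E\,Y_{j_1}\cdots Y_{j_k}-\E\,M^T_{j_1}\cdots M^T_{j_k}\big|\le\sum_{r=2}^k\E|\Delta_r|.
\]
The right side is defined for all $n^k$ tuples of indices, distinct or not. By orthogonality of martingale increments, the average of $\E\Delta_r^2$ over all tuples and over $T$ is $e_{t+r-1}-e_t\le1/N$. The corresponding average of $\E|\Delta_r|$ is thus at most $1/\sqrt N$.

Each $k$-set arises from $k!$ tuples. On average over $T$, the errors of the monomials of degree $k$ therefore sum to at most $\frac{n^k}{k!}(k-1)/\sqrt N$. Affine terms contribute no error. Multiply by $\max_{|S|=k}|a_S|$, sum over $k$, and choose a set $T$ that does no worse than the average.
\end{proof}

\begin{lemma}\label{lem:marg}
Let $X$ be uniform on $B$, let $Y$ be a random vertex with $\E[Y\mid X]=X$, and let $M=\E[Y\mid Y_T]$ for a fixed set $T\subseteq[n]$. There are $\eta_i\ge0$ with $\sum_i\eta_i\le\sqrt{n|T|(\ln2)/2}$ such that
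\[
\E(M_i-s)_+\le\E(U-s)_++2\eta_i\qquad\text{for all }i\in[n]\text{ and }s\in[-1,1].
\]
\end{lemma}
\begin{proof}
Let $\eta_i$ be the total variation distance between the law of $(X_i,Y_T)$ and the product of its marginals. We use standard properties of mutual information $I$ \cite{CT}. Pinsker's inequality gives $2\eta_i^2\le I(X_i;Y_T)$. Since the $X_i$ are independent, $\sum_iI(X_i;Y_T)\le I(X;Y_T)\le|T|\ln2$. The Cauchy--Schwarz inequality now bounds $\sum_i\eta_i$.

The event $E=\{M_i>s\}$ is determined by $Y_T$. With $\lambda=\Pr(E)$, we therefore have $\E|\Pr(E\mid X_i)-\lambda|\le\eta_i$. Also $\Pr(Y_i=1\mid X_i)=(1+X_i)/2$, which is uniform on $[0,1]$. Hence
\[
\Pr(Y_i=1,\,E)\le\E\min\Big\{\frac{1+X_i}2,\ \Pr(E\mid X_i)\Big\}\le\lambda-\frac{\lambda^2}2+\eta_i.
\]
It follows that
\[
\E(M_i-s)_+=\E[(Y_i-s)\mathbf1_E]=2\Pr(Y_i=1,\,E)-(1+s)\lambda\le(1-s)\lambda-\lambda^2+2\eta_i.
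\]
Finally, $(1-s)\lambda-\lambda^2\le(1-s)^2/4=\E(U-s)_+$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\mathcal S$ be a lifted relaxation of size $s$ on which $|u_S|\le1$ for all $S$. There is a convex set $K\subset\R^{\binom n3}$ of size $O(n^{10}s)$ whose support function satisfies $|h_K(\ba)-V(\cR_\ba)|\le\|f_\ba\|/64$ for all $\ba$.
\end{lemma}
\begin{proof}
Let $\mathcal S_\x=\{\bu:(\x,\bu)\in\mathcal S\}$, and let $g(\x,\ba)$ be the support function of $\mathcal S_\x-\mathcal S_\x$ at $\ba$. It is a seminorm in $\ba$, it is at most $2\|\ba\|_1$, and $\E g(X,\ba)=V(\cR_\ba)$. For independent uniform points $\x^1,\dots,\x^N$ of $B$, put
\[
K=\frac1N\sum_{j=1}^N\big(\mathcal S_{\x^j}-\mathcal S_{\x^j}\big).
\]
This set has size at most $2Ns$, and $h_K(\ba)=\frac1N\sum_jg(\x^j,\ba)$.

Let $\delta=1/(64n^3)$, and take a $(\delta/8)$-net of the unit $\ell_1$-sphere with at most $(24/\delta)^{n^3}$ points. At each net point, Hoeffding's inequality shows that $|h_K(\ba)-V(\cR_\ba)|>\delta/2$ has probability at most $2\exp(-N\delta^2/8)$. For a suitable $N=O(n^{10})$, some sample has no such deviation on the net. Both functions are $2$-Lipschitz for the $\ell_1$-norm, so $|h_K(\ba)-V(\cR_\ba)|\le\delta\|\ba\|_1$ for all $\ba$.

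Finally, $a_S$ is the average of $f_\ba(\bv)\bv^S$ over the vertices $\bv$. Thus $|a_S|\le\|f_\ba\|$, and $\delta\|\ba\|_1\le\|f_\ba\|/64$.
\end{proof}

\end{document}
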